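# A Tight Price of Composition for Group-Fair Sponsored Search with Conservative Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

Birmpas, Celli, Colini-Baldeschi and Leonardi (IJCAI 2022) combined the Generalized Second Price (GSP) auction with fair division between two groups of advertisers. For bidders who do not overbid, they guarantee at equilibrium 1/8 of the welfare of truthful GSP under group EFX, and $1/(2(2+\beta))$ of it under group $\beta$-EF1. We determine the best guarantee that any mechanism can offer, for every number $k\ge2$ of groups.

We give a polynomial-time mechanism that allocates every slot, is group EFX with respect to the bids, and never runs a deficit, although it may pay individual bidders. If bidders may bid their values and do not overbid, each of its Bayesian coarse correlated equilibria has at least $1/k$ of the *optimal* welfare, even with correlated values. No mechanism that is group $\beta$-EF1 for some $\beta>0$ can guarantee more, even against the GSP benchmark. Thus for two groups the answer is 1/2. A truthful randomized mechanism has the same guarantee with EF1 for the true values. If overbidding is allowed, a different payment rule for the EFX allocation guarantees $(1-1/e)/k$.

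## 1 Introduction

A platform that ranks ads by bid alone may leave a whole group of advertisers, such as small businesses, without visibility. Birmpas et al. [2022], henceforth BCCL, proposed to treat each group as an agent in a fair division problem. After GSP has ranked the bidders, the slots are divided so that no group envies another up to one slot (EF1) or up to any slot (EFX). BCCL measure the cost of this step by the *price of composition* (PoC), the worst ratio between equilibrium welfare and the welfare of GSP under truthful bids.

Their main results, Theorems 7 and 8, are guarantees of $1/(2(2+\beta))$ for $\beta$-EF1 and $1/8$ for EFX. To our knowledge these have not been improved. They concern two groups and *conservative* bidders, who do not overbid. They also assume that the majority group wins the top slot in GSP and that the minority group gains from the redistribution. The platform may run a deficit, and both guarantees are halved when the benchmark is the optimal welfare.

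**Original contributions.** We work in the model of BCCL with any number $k\ge 2$ of groups and without their two assumptions on the GSP outcome. We require that a bidder's value is one of her available bids. The table lists the welfare guaranteed in every equilibrium.

| Fairness | Bidders | BCCL ($k=2$) | This paper |
|---|---|---|---|
| EFX for the bids | conservative | $1/8$ of GSP | $1/k$ of the optimum, tight |
| EF1 for the values | conservative | $\frac1{2(2+\beta)}$ of GSP ($\beta$-EF1 only) | $1/k$ of the optimum, tight |
| EFX for the bids | unrestricted | none | $(1-1/e)/k$ of the optimum |

The first row is our main result (Theorem 6). For two groups, the last row is about $0.316$, so it exceeds both earlier guarantees even though it allows overbidding. None of our mechanisms runs a deficit.

Section 3 builds an EFX allocation in which the group of GSP's top bidder envies nobody. The construction is an ordered version of fair division with a secretive agent [Arunachaleswaran et al., 2019]. Section 4 contains the central step: this allocation recovers a $1/k$ share of a relaxation that bounds the optimal welfare from above and is submodular in the bids. Section 5 uses the relaxation to set payments, so that strategic behavior by conservative bidders causes no further loss in the guarantee.

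Our mechanisms are new, and we do not reanalyze those of BCCL. They keep the GSP order within each group but replace the GSP prices. Proofs are in Appendix C, and earlier work is discussed further in Appendix A.

## 2 Preliminaries

We write $[x]=\{1,\dots,x\}$ and $y^+=\max\{y,0\}$.

**Sponsored search framework.** The bidders are partitioned into groups $I_1,\dots,I_k$, and $g(i)$ is the group of bidder $i$. The set of slots is $J=[m]$. As in BCCL, each group has at least $m$ members. Group $w$ has click-through rates $\alpha_{1,w}\ge\dots\ge\alpha_{m,w}\ge0$, with $\alpha_{1,w}>0$. Bidder $i$ has a private value $v_i\geq 0$ per click and a quality factor $\gamma_i\in[0,1]$. BCCL's group-specific quality factors are a special case.

An outcome matches bidders to slots. Bidder $i$ receives $x_i=\gamma_i\alpha_{j,g(i)}$ clicks in slot $j$, and $x_i=0$ if she has no slot. Her utility is $u_i=v_ix_i-p_i$, where $p_i$ is her payment. For a bid profile $\mathbf b$, put
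$$SW(\mathbf b,\mathbf v)=\sum_i v_ix_i(\mathbf b),\qquad \mathrm{ALG}(\mathbf b)=\sum_i b_ix_i(\mathbf b).$$
Let $\mathrm{OPT}(\mathbf v)$ be the maximum of $\sum_i v_ix_i$ over all outcomes. We suppress the dependence on $\boldsymbol\gamma$.

**GSP auction.** Define the *score* of bidder $i$ and the normalized click-through rates by
$$s_i=\gamma_i\,\alpha_{1,g(i)}\,b_i,\qquad a_{j,w}=\alpha_{j,w}/\alpha_{1,w}\in[0,1].$$
GSP fills the slots in order, giving slot $j$ to a remaining bidder who maximizes $a_{j,g(i)}s_i$. In particular, a bidder with the highest score wins slot 1. Let $SW^{\mathrm G}(\mathbf v)\le \mathrm{OPT}(\mathbf v)$ be the welfare of GSP under truthful bids.

**Online Bayesian framework.** Bidder $i$ has a finite set of types $\mathcal V_i$ and a finite set of bids $\mathcal B_i\supseteq\mathcal V_i$, both nonnegative. In each auction, $\mathbf v$ is drawn from a distribution $\mathcal F$ that may be correlated across bidders. The quality factors are drawn independently of values and bids, and only the platform observes them. A joint strategy is a distribution of $(\mathbf v,\mathbf b)$ whose first marginal is $\mathcal F$.

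**Regret and equilibria.** A joint strategy is a *Bayesian coarse correlated equilibrium* (BCCE) if, for every bidder $i$, type $v\in\mathcal V_i$ and bid $b'\in\mathcal B_i$,
$$\mathbb E\Big[\mathbf 1[v_i=v]\,\big(u_i(\mathbf b)-u_i(b',\mathbf b_{-i})\big)\Big]\ge0. \tag{1}$$
It is a *conservative BCCE* if $\mathbf b\le\mathbf v$ almost surely and (1) holds for all $b'\le v$. This includes every BCCE in which nobody overbids. Both kinds of equilibria exist, since the games are finite.

In a sequence of auctions, the regret $\mathrm{Reg}_i$ of a conservative bidder is the most she could have gained by using, for each type $v$, one fixed bid $b'\le v$. Equilibria of this kind describe the limit of no-regret learning [Hartline et al., 2015].

## 3 Group Fairness in GSP Auctions

**Preliminary definitions.** Let $s_{w,1}\ge s_{w,2}\ge\cdots$ be the scores in group $w$. For $S\subseteq J$, let $S[1]<S[2]<\cdots$ be its elements. The value of $S$ to group $w$ is
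$$V_w(S,\mathbf b)=\sum_{r=1}^{|S|}a_{S[r],w}\,s_{w,r}.$$
We omit $\mathbf b$ when it is clear. By the rearrangement inequality, $V_w(S)$ is the maximum value of a matching between $I_w$ and $S$, so $V_w$ is monotone. If $z$ is the last slot of $S$, then
$$V_w(S\setminus\{j\})\le V_w(S\setminus\{z\})\qquad\text{for all }j\in S, \tag{2}$$
because the $r$-th slot of $S\setminus\{z\}$ is never later than that of $S\setminus\{j\}$.

Our schemes partition $J$ into bundles $J_1,\dots,J_k$ and fill $J_w$ with members of $I_w$ in decreasing order of score. Hence $\mathrm{ALG}(\mathbf b)=\sum_wV_w(J_w)$.

**Definition 1.** For $\beta\in(0,1]$, an allocation is *group $\beta$-EF1* if, for all groups $w\ne u$ with $J_u\neq\emptyset$, some $j\in J_u$ satisfies $V_w(J_w)\ge\beta V_w(J_u\setminus\{j\})$. For $\beta=1$ we say *group EF1*.

**Definition 2.** An allocation is *group EFX* if $V_w(J_w)\ge V_w(J_u\setminus\{j\})$ for all groups $w\neq u$ and all $j\in J_u$.

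Group EFX implies group $\beta$-EF1, and also the $\beta$-EFX notion of BCCL, for every $\beta\le1$.

**EF1 mechanism.** Let $R_u=\{j\in J: j\equiv u \pmod k\}$. The *rotating scheme* draws $\delta\in[k]$ uniformly, independently of the bids, and sets $J_w=R_{w+\delta}$. It is round robin with a random starting group.

**Theorem 1.** *For every $\delta$, the rotating scheme is group EF1 with respect to every profile, and in particular with respect to the true values.*

**EFX mechanism.** The *leader* $h$ is the group of the bidder who wins slot 1 in GSP. The other $k-1$ groups are *followers*.

The *vacant-bundle scheme* keeps $k$ bundles. Each follower occupies one, and the remaining bundle is vacant. Before each slot is placed, followers who prefer the vacant bundle move to it, one at a time, until none does. The slot is then added to whichever bundle is vacant. At the end the leader takes its favorite bundle, and the followers are matched to the others. Appendix B gives the details.

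**Theorem 2.** *The vacant-bundle scheme runs in polynomial time and allocates every slot. Its allocation is group EFX with respect to the bids, and $V_h(J_h)\ge V_h(J_u)$ for every $u$.*

## 4 Efficiency and Budget Balance

Our payments are based on functions of the following form, which are Lovász extensions evaluated at the scores.

**Definition 3.** Let $X_t(\mathbf b)=\{i:s_i>t\}$. A *potential* is a function
$$P(\mathbf b)=\int_0^\infty f(X_t(\mathbf b))\,dt,$$
where $f$ is a monotone submodular function on sets of bidders, independent of the bids, with $f(\emptyset)=0$. It is *admissible* for an allocation rule if $P(\mathbf b)\le\mathrm{ALG}(\mathbf b)$ for all $\mathbf b$.

We would like to use $\mathrm{OPT}/k$, but OPT is not submodular in the bids when the groups have different click-through curves. For example, take one bidder with curve $(1,0)$ and score 1, and two bidders with curve $(1,\frac12)$ and scores 1 and 0. Raising the last two scores by 1 increases OPT by $\frac12$ and $0$ separately, but by 1 together.

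We therefore split the curves into layers and optimize each layer separately. For $\theta\in[0,1)$, call bidder $i$ *$\theta$-eligible* for slot $j$ if $a_{j,g(i)}>\theta$. Let $\Phi_\theta(S)$ be the largest total score of a set of bidders that can be matched to distinct slots of $S$ for which they are $\theta$-eligible. Define
$$\Phi(\mathbf b)=\int_0^1\Phi_\theta(J)\,d\theta .$$

**Lemma 1.** *The function $\Phi$ is a potential, it is computable in polynomial time, and $\Phi\ge\mathrm{OPT}$.*

The relaxation can match a slot to different groups in different layers. The EFX allocation still recovers a $1/k$ share of it.

**Theorem 3.** *For every bid profile, the vacant-bundle scheme satisfies*
$$\mathrm{ALG}(\mathbf b)\ \ge\ \Phi(\mathbf b)/k\ \ge\ \mathrm{OPT}(\mathbf b)/k .$$

Given an admissible potential $P$, we charge each bidder her bid for every click and return a *rebate*:
$$p_i(\mathbf b)=b_i\,x_i(\mathbf b)-\rho_i(\mathbf b). \tag{3}$$
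Write $\Delta_i(c;\mathbf b)=P(c,\mathbf b_{-i})-P(0,\mathbf b_{-i})$. We use two kinds of rebates.

- The *marginal rebate* is $\rho_i(\mathbf b)=\Delta_i(b_i;\mathbf b)$.
- For the *random-order rebate*, the platform draws independent uniform times $\lambda_i\in[0,1]$ after bidding. Let $\mathbf b^{<i}$ keep the bids with times below $\lambda_i$ and set the others to zero. Then $\rho_i(\mathbf b)=e^{\lambda_i-1}\Delta_i(b_i;\mathbf b^{<i})$.

This defines three polynomial-time mechanisms.

| Mechanism | Allocation | Potential | Rebate |
|---|---|---|---|
| Leader-EFX | vacant-bundle | $\Phi/k$ | marginal |
| Robust-EFX | vacant-bundle | $\Phi/k$ | random-order |
| Rotating-EF1 | rotating | ALG, for the realized $\delta$ | marginal |

**Theorem 4.** *All three potentials are admissible. In each mechanism, for every bid profile and every random draw, $\sum_ip_i\ge0$, and every bidder with $b_i\le v_i$ has nonnegative utility.*

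In the terminology of BCCL, the mechanisms are therefore 1-budget balanced, compared with their factors of 2 and 4. As in their mechanisms, an individual payment may be negative in Leader-EFX and Robust-EFX. For instance, a bidder who loses her slot to the fairness constraint may still receive a rebate.

## 5 Price of Composition

**Definition 4.** The *price of composition* of a mechanism for $k$ groups is
$$\mathrm{PoC}=\inf\frac{\mathbb E[SW(\mathbf b,\mathbf v)]}{\mathbb E[SW^{\mathrm G}(\mathbf v)]},$$
where the infimum is over all instances with a positive denominator and all their conservative BCCE.

We start with a limit that applies to every fair mechanism.

**Theorem 5.** *Let $k\ge2$ and $\beta\in(0,1]$. Every mechanism, deterministic or randomized, whose allocation is always group $\beta$-EF1 has $\mathrm{PoC}\le1/k$. This holds whether fairness refers to bids or to values, for all payment rules, and even if slots may stay empty.*

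**Remark 1.** Lowering $\beta$ thus does not improve the worst case. For $k=2$, the instance in the proof satisfies both assumptions of BCCL. It shows that the bid-value ratio $1/(1+\beta)$ in their Theorem 3 cannot hold as stated for $\beta<1$. We use none of their results in our proofs.

The matching guarantee follows from a pointwise inequality in the style of semi-smoothness [Lucier and Paes Leme, 2011]. With all utilities evaluated at the true values, let
$$G(\mathbf b,\mathbf v)=SW(\mathbf b,\mathbf v)+\sum_i\big(u_i(v_i,\mathbf b_{-i})-u_i(\mathbf b)\big).$$

**Lemma 2.** *Consider an allocation rule with an admissible potential $P$ and payments (3).*

1. *With marginal rebates, $G(\mathbf b,\mathbf v)\ge P(\mathbf v)$ whenever $\mathbf b\le\mathbf v$.*
2. *With random-order rebates, $\mathbb E_{\boldsymbol\lambda}[G(\mathbf b,\mathbf v)]\ge(1-1/e)P(\mathbf v)$ for all $\mathbf b$ and $\mathbf v$.*

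**Theorem 6 (main result).** *Leader-EFX is group EFX with respect to the bids and never runs a deficit. In every conservative BCCE,*
$$\mathbb E[SW]\ \ge\ \tfrac1k\,\mathbb E[\mathrm{OPT}(\mathbf v)].$$
*Its price of composition is exactly $1/k$, which is optimal among group $\beta$-EF1 mechanisms for every $\beta\in(0,1]$. Moreover, in any sequence of $T$ auctions in which nobody overbids,*
$$\sum_{t=1}^T SW(\mathbf b^t,\mathbf v^t)\ \ge\ \frac1k\sum_{t=1}^T\mathrm{OPT}(\mathbf v^t)-\sum_i\mathrm{Reg}_i .$$

If EF1 suffices, the same guarantee is compatible with truthfulness and with fairness for the true values.

**Theorem 7.** *Rotating-EF1 is truthful for every draw of $\delta$, has nonnegative payments, and is always group EF1 with respect to the true values. Every conservative BCCE has $\mathbb E[SW]\ge\mathbb E[\mathrm{OPT}(\mathbf v)]/k$, and the price of composition is exactly $1/k$.*

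In Leader-EFX, conservative bidding is a real restriction, because a bidder without a slot may raise her rebate by overbidding. Random-order rebates remove the restriction at a constant cost.

**Theorem 8.** *Robust-EFX is group EFX with respect to the bids and never runs a deficit. In every BCCE, whether or not bidders overbid,*
$$\mathbb E[SW]\ \ge\ \frac{1-1/e}{k}\,\mathbb E[\mathrm{OPT}(\mathbf v)].$$

## 6 Discussion and Future Work

With conservative bidders, the best price of composition is $1/k$ for every fairness requirement between $\beta$-EF1 and EFX. The loss already occurs when the platform knows all values. Private information, learning and the no-deficit requirement add nothing to it in the worst case.

Two questions remain. For EFX with unrestricted bidders, we have only shown that the best guarantee lies between $(1-1/e)/k$ and $1/k$. Also, our EFX guarantee refers to bids, as does that of BCCL. We do not settle their question of whether EFX can be achieved for the true values through a monotone allocation rule.

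## References

- E. R. Arunachaleswaran, S. Barman, N. Rathi. Fair division with a secretive agent. AAAI 2019. arXiv:1811.10859.
- S. Barman, S. K. Krishnamurthy. Approximation algorithms for maximin fair division. EC 2017.
- G. Birmpas, A. Celli, R. Colini-Baldeschi, S. Leonardi. Fair equilibria in sponsored search auctions: The advertisers' perspective. IJCAI 2022. arXiv:2107.08271.
- X. Bu, Z. Li, S. Liu, J. Song, B. Tao. On the complexity of maximizing social welfare within fair allocations of indivisible goods. 2022. arXiv:2205.14296.
- E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy*, 2011.
- I. Caragiannis, D. Kurokawa, H. Moulin, A. Procaccia, N. Shah, J. Wang. The unreasonable fairness of maximum Nash welfare. *ACM Transactions on Economics and Computation*, 2019.
- R. Colini-Baldeschi, J. Mestre, O. Schrijvers, C. Wilkens. The ad types problem. WINE 2020.
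- P. Dütting, T. Kesselheim, É. Tardos. Algorithms as mechanisms: The price of anarchy of relax-and-round. EC 2015.
- H. Elzayn, R. Colini-Baldeschi, B. Lan, O. Schrijvers. Equilibria in auctions with ad types. 2021. arXiv:2103.06177.
- Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 2014.
- M. Gairing. Covering games: Approximation through non-cooperation. WINE 2009.
- J. Hartline, V. Syrgkanis, É. Tardos. No-regret learning in Bayesian games. NeurIPS 2015.
- R. Lipton, E. Markakis, E. Mossel, A. Saberi. On approximately fair allocations of indivisible goods. EC 2004.
- B. Lucier, A. Borodin. Price of anarchy for greedy auctions. SODA 2010.
- B. Lucier, R. Paes Leme. GSP auctions with correlated types. EC 2011.
- B. Plaut, T. Roughgarden. Almost envy-freeness with general valuations. *SIAM Journal on Discrete Mathematics*, 2020.
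- A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. FOCS 2002.

# Supplementary Material

## A Related Work

The model, the group fairness notions and the idea of compensating displaced advertisers come from BCCL. For $k>2$ groups, they state bid-value ratios of $1/(2k)$ for EF1 and $1/(3k)$ for EFX relative to GSP, but no equilibrium bound. Group-specific click-through curves form the ad types model of Colini-Baldeschi et al. [2020]. In that model, Elzayn et al. [2021] show that GSP with conservative bidders and no fairness constraint guarantees at least 1/4 and at most 1/2 of the optimal welfare.

EF1 goes back to Lipton et al. [2004] and Budish [2011], and we use EFX in the sense of Caragiannis et al. [2019], allowing the removed slot to have value zero. Processing commonly ranked goods from best to worst to obtain EFX is an idea of Barman and Krishnamurthy [2017] and Plaut and Roughgarden [2020]. Arunachaleswaran et al. [2019] construct EF1 partitions from which one agent may choose freely, and characterize such partitions by the Hall condition with surplus one. Theorem 2 combines these two ideas, with a direct proof.

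For $n$ agents with unnormalized additive valuations, Bu et al. [2022] show that the price of EF1 is $n$, and give a factor $2n+1$ for possibly partial EFX allocations. Our group valuations share a ranking of the slots but are not additive. For them, Theorem 3 and the instance of Theorem 5 give the exact factor $k$ with complete EFX allocations.

Lucier and Borodin [2010] and Dütting et al. [2015] derive equilibrium guarantees from greedy and relax-and-round algorithms. Our marginal rebates are modeled on Vickrey–Clarke–Groves (VCG) utilities and on the marginal-contribution utilities of Vetta [2002]. The weight $e^{\lambda-1}$ and the integration behind Lemma 2(2) are adapted from the non-oblivious potential of Filmus and Ward [2014]. Gairing [2009] obtains the same constant $1-1/e$ by utility design in covering games.

## B The Vacant-Bundle Scheme

1. Let $h$ be the group of a bidder with the highest score, with ties broken by a fixed rule.
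2. Set $A_1=\dots=A_k=\emptyset$. Place the followers on distinct bundles, and set $\tau_w=0$ for each follower $w$.
3. For $j=1,\dots,m$:
   - While some follower strictly prefers the vacant bundle to the one it occupies, move it there. Its previous bundle becomes vacant.
   - Let $A_o$ be the vacant bundle. Set $\tau_w\leftarrow\max\{\tau_w,V_w(A_o)\}$ for each follower $w$.
   - Add slot $j$ to $A_o$.
4. Give the leader a bundle that maximizes $V_h$.
5. Match the followers to the other bundles so that each follower $w$ gets value at least $\tau_w$.
6. Fill each group's bundle in decreasing order of score.

## C Omitted Proofs

The quality factors are fixed throughout, except when we take expectations over an equilibrium.

### Proof of Theorem 1

For $u,u'\in[k]$, suppose that $R_{u'}$ has an $(r+1)$-st slot. Then $R_u$ has an $r$-th slot, and
$$R_u[r]=u+(r-1)k<u'+rk=R_{u'}[r+1].$$
For nonempty $R_{u'}$, comparing the sums term by term gives $V_w(R_u)\ge V_w(R_{u'}\setminus\{R_{u'}[1]\})$ for every group and every profile. ∎

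### Proof of Theorem 2

During one while loop the bundles are fixed, and each move strictly improves the mover. Each follower therefore moves at most $k-1$ times per slot.

Call a bundle $A$ *acceptable* to follower $w$ if $V_w(A)\ge\tau_w$. We claim that the following hold initially and after each iteration.

- **(a)** Each follower finds the bundle it occupies acceptable.
- **(b)** $V_w(A_u\setminus\{j\})\le\tau_w$ for every follower $w$, every $u$ and every $j\in A_u$.
- **(c)** For every nonempty set $Z$ of followers, at least $|Z|+1$ bundles are acceptable to some member of $Z$.

Initially all $k$ bundles are empty and acceptable to everyone, so the claims hold. Consider an iteration.

Moves only increase the value of a follower's bundle, and when they stop, no follower prefers $A_o$. Hence (a) holds for the updated thresholds.

Thresholds never decrease, and only $A_o$ changes. The new slot is the last slot of that bundle. By (2), removing any one slot leaves value at most that of $A_o$ before the addition, which is at most $\tau_w$. This gives (b).

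For (c), suppose first that no threshold in $Z$ increases. Then every bundle that was acceptable to a member of $Z$ remains so. Otherwise, some $w\in Z$ has a new threshold equal to its value for $A_o$ before the addition, so $A_o$ is acceptable to $w$. By (a), the $|Z|$ bundles occupied by $Z$ are also acceptable to members of $Z$, and they differ from $A_o$. This proves the claim.

After the leader chooses, (c) leaves at least $|Z|$ acceptable bundles for every set $Z$ of followers. By Hall's theorem the matching in Step 5 exists, and it can be found in polynomial time. Property (b) gives EFX for the followers, and the leader envies nobody by Step 4. ∎

### Proof of Lemma 1

For fixed $\theta$, the sets of bidders that can be matched to eligible slots of $J$ are the independent sets of a transversal matroid. Its rank function $\mathrm{rk}_\theta$ is monotone and submodular. The greedy algorithm finds an independent set of maximum total score, and this set contains exactly $\mathrm{rk}_\theta(X_t)$ members of $X_t$ for every $t\geq0$. Thus
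$$\Phi_\theta(J)=\int_0^\infty\mathrm{rk}_\theta(X_t(\mathbf b))\,dt .$$
So $\Phi$ is the potential of $f=\int_0^1\mathrm{rk}_\theta\,d\theta$. Eligibility changes only at the at most $km$ values $a_{j,w}$, so $\Phi$ is computable in polynomial time.

Let $\mu$ be an optimal matching for $\mathbf b$. Its $\theta$-eligible pairs form a feasible matching in layer $\theta$. Therefore
$$\Phi(\mathbf b)\ge\int_0^1\sum_{(i,j)\in\mu}s_i\,\mathbf 1[a_{j,g(i)}>\theta]\,d\theta=\sum_{(i,j)\in\mu}s_i\,a_{j,g(i)}=\mathrm{OPT}(\mathbf b).\qquad∎$$

### Proof of Theorem 3

We first bound the relaxation on a single bundle. Let $s^*=s_{h,1}$ be the highest score.

**Lemma 3.** *Let $S\subseteq J$ be nonempty with last slot $z$, and let $S'=S\setminus\{z\}$. Then*
$$\int_0^1\Phi_\theta(S)\,d\theta\ \le\ \max\{s^*,V_h(S)\}+\sum_{w\ne h}V_w(S').$$

*Proof.* We may assume $s^*>0$. Let $d=|S|$. For $U\subseteq J$, define
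$$c_w(U,\theta)=|\{j\in U:a_{j,w}>\theta\}|,\qquad V_w^\theta(U)=\sum_{r=1}^{c_w(U,\theta)}s_{w,r}.$$
The quantity $V_w^\theta(U)$ is nonincreasing in $\theta$. Since $r\le c_w(U,\theta)$ exactly when $a_{U[r],w}>\theta$, we have $\int_0^1V_w^\theta(U)\,d\theta=V_w(U)$.

Define the threshold
$$q(\theta)=\max\{s_{w,d}:\ w\ne h,\ a_{z,w}>\theta\},$$
with $\max\emptyset=0$. It is nonincreasing in $\theta$ and lies in $[0,s^*]$.

Fix $\theta$, write $q=q(\theta)$, and put
$$H_w=\sum_{r=1}^{c_w(S,\theta)}(s_{w,r}-q)^+ .$$
A feasible set in the definition of $\Phi_\theta(S)$ has at most $d$ members, of whom at most $c_w(S,\theta)$ belong to group $w$. Since $s\le q+(s-q)^+$,
$$\Phi_\theta(S)\le dq+\sum_wH_w. \tag{4}$$

*Followers.* Every follower satisfies $H_w\le V_w^\theta(S')$. If $a_{z,w}\le\theta$, this holds because $c_w(S,\theta)=c_w(S',\theta)$. Otherwise $c_w(S,\theta)=d$ and $c_w(S',\theta)=d-1$, and the $d$-th term of $H_w$ vanishes because $s_{w,d}\le q$.

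If $q>0$, a follower attaining the maximum that defines $q$ has $s_{w,1}\ge\dots\ge s_{w,d}=q$. For this follower, $H_w=V_w^\theta(S')-(d-1)q$. Hence, whether or not $q$ is positive,
$$dq+\sum_{w\ne h}H_w\le q+\sum_{w\ne h}V_w^\theta(S'). \tag{5}$$

*Leader.* For $0\le s\le s^*$ we have $(s-q)^+\le(1-q/s^*)s$. Therefore
$$H_h\le(1-q/s^*)\,V_h^\theta(S). \tag{6}$$

Let $\bar q=\int_0^1q(\theta)\,d\theta$. Both $q(\theta)$ and $V_h^\theta(S)$ are nonincreasing, so
$$\big(q(\theta)-q(\theta')\big)\big(V_h^\theta(S)-V_h^{\theta'}(S)\big)\ge0\qquad\text{for all }\theta,\theta'.$$
Integrating over both variables gives Chebyshev's inequality $\int_0^1q(\theta)V_h^\theta(S)\,d\theta\ge\bar q\,V_h(S)$. Combining (4)–(6) and integrating, we obtain
$$\int_0^1\Phi_\theta(S)\,d\theta\le\sum_{w\ne h}V_w(S')+\frac{\bar q}{s^*}\,s^*+\Big(1-\frac{\bar q}{s^*}\Big)V_h(S).$$
The last two terms are a convex combination of $s^*$ and $V_h(S)$. ∎

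Apply Lemma 3 to a nonempty bundle $S=J_u$. The leader envies nobody, so $V_h(S)\le V_h(J_h)$. Some bundle contains slot 1, so also $s^*=V_h(\{1\})\le V_h(J_h)$. For each follower, $V_w(S')\le V_w(J_w)$, by EFX if $w\ne u$ and by monotonicity if $w=u$. Thus
$$\int_0^1\Phi_\theta(J_u)\,d\theta\le\sum_wV_w(J_w)=\mathrm{ALG}(\mathbf b).$$
This also holds for an empty bundle.

Restricting a matching to each bundle shows that $\Phi_\theta(J)\le\sum_u\Phi_\theta(J_u)$. Hence $\Phi(\mathbf b)\le k\,\mathrm{ALG}(\mathbf b)$, and Lemma 1 completes the proof. ∎

### Three inequalities for potentials

**Lemma 4.** *Every potential $P$ satisfies the following.*

- **(i)** *$\Delta_i(c;\mathbf b)\ge0$ for $c\ge0$, and $\sum_i\Delta_i(b_i;\mathbf b)\le P(\mathbf b)$.*
- **(ii)** *If $\mathbf b\le\mathbf v$, then $\sum_i\big(P(v_i,\mathbf b_{-i})-P(\mathbf b)\big)\ge P(\mathbf v)-P(\mathbf b)$.*
- **(iii)** *For all $\mathbf b$ and $\mathbf v$, $\sum_i\Delta_i(v_i;\mathbf b)\ge P(\mathbf v)-P(\mathbf b)$.*

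*Proof.* It suffices to compare integrands at each level $t\ge0$. Let $Y=X_t(\mathbf b)$ and $Z=X_t(\mathbf v)$. A bidder with bid zero belongs to no level set.

Nonnegativity in (i) follows from monotonicity of $f$. The sum in (i) has integrand $\sum_{i\in Y}(f(Y)-f(Y\setminus\{i\}))$, which is at most $f(Y)$ by submodularity.

Submodularity and monotonicity also give
$$\sum_{i\in Z}\big(f(Y\cup\{i\})-f(Y)\big)\ge f(Y\cup Z)-f(Y)\ge f(Z)-f(Y). \tag{7}$$
In (ii) we have $Y\subseteq Z$, and the integrand of the sum is exactly the left side of (7). In (iii) the integrand is $\sum_{i\in Z}(f(Y\cup\{i\})-f(Y\setminus\{i\}))$, which is at least the left side of (7). ∎

### Proof of Theorem 4

The potential $\Phi/k$ is admissible by Lemma 1 and Theorem 3. For the rotating scheme with fixed $\delta$, the bundles do not depend on the bids, and ALG is the potential of
$$f(X)=\sum_w\ \sum_{r=1}^{\min\{|X\cap I_w|,\,|J_w|\}}a_{J_w[r],w}.$$
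Each inner sum is a nondecreasing concave function of $|X\cap I_w|$, so $f$ is monotone and submodular. Admissibility holds with equality.

All rebates are nonnegative by Lemma 4(i). Thus
$$u_i(\mathbf b)=(v_i-b_i)\,x_i(\mathbf b)+\rho_i(\mathbf b) \tag{8}$$
is nonnegative when $b_i\le v_i$.

Marginal rebates sum to at most $P(\mathbf b)$, again by Lemma 4(i). For random-order rebates, list the bidders by increasing time. The nonnegative terms $\Delta_i(b_i;\mathbf b^{<i})$ telescope to $P(\mathbf b)$, and each is multiplied by $e^{\lambda_i-1}\le1$. In both cases,
$$\sum_ip_i=\mathrm{ALG}(\mathbf b)-\sum_i\rho_i\ge\mathrm{ALG}(\mathbf b)-P(\mathbf b)\ge0.\qquad∎$$

### Proof of Theorem 5

Take any $m\ge k$ and $\varepsilon\in(0,1)$. All quality factors are 1. Every group has click-through rate 1 on the first $k$ slots and 0 on the rest. Members of group 1 have value 1, and all other bidders have value $\varepsilon$. The available bids are $\{\varepsilon,1\}$, so all bids and values are positive. Truthful GSP has welfare $k$.

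Suppose that group 1 holds two of the first $k$ slots. After any one slot is removed, its bundle still has positive value to every other group. Group $\beta$-EF1 then requires each of the other $k-1$ groups to hold one of the first $k$ slots, which is impossible.

So group 1 holds at most one such slot, and every fair outcome has welfare at most $1+(k-1)\varepsilon$. The same bound holds in expectation in every equilibrium. Letting $\varepsilon\to0$ proves the claim. ∎

### Proof of Lemma 2

By (8), we have $u_i(v_i,\mathbf b_{-i})=\rho_i(v_i,\mathbf b_{-i})$ and
$$SW(\mathbf b,\mathbf v)-\sum_iu_i(\mathbf b)=\mathrm{ALG}(\mathbf b)-\sum_i\rho_i(\mathbf b).$$
Admissibility therefore gives
$$G(\mathbf b,\mathbf v)\ge P(\mathbf b)+\sum_i\big(\rho_i(v_i,\mathbf b_{-i})-\rho_i(\mathbf b)\big). \tag{9}$$

*Part 1.* For marginal rebates, the $i$-th summand in (9) is $P(v_i,\mathbf b_{-i})-P(\mathbf b)$. Lemma 4(ii) gives $G\ge P(\mathbf v)$.

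*Part 2.* Let $\mathbf b^\lambda$ keep each coordinate of $\mathbf b$ independently with probability $\lambda$ and set it to zero otherwise. Put $F(\lambda)=\mathbb E[P(\mathbf b^\lambda)]$, so that $F(0)=0$ and $F(1)=P(\mathbf b)$. Conditioning on the time of bidder $i$ gives
$$\mathbb E[\rho_i(c,\mathbf b_{-i})]=\int_0^1e^{\lambda-1}\,\mathbb E[\Delta_i(c;\mathbf b^\lambda)]\,d\lambda .$$

If each coordinate is kept with its own probability, the expectation of $P$ is multilinear in these probabilities. The chain rule therefore gives
$$\sum_i\mathbb E[\Delta_i(b_i;\mathbf b^\lambda)]=F'(\lambda).$$
By Lemma 4(iii), $\sum_i\mathbb E[\Delta_i(v_i;\mathbf b^\lambda)]\ge P(\mathbf v)-F(\lambda)$. The expectation of the sum in (9) is thus at least
$$\int_0^1e^{\lambda-1}\big(P(\mathbf v)-F(\lambda)-F'(\lambda)\big)\,d\lambda
=\Big(1-\frac1e\Big)P(\mathbf v)-\Big[e^{\lambda-1}F(\lambda)\Big]_0^1 .$$
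The bracket equals $P(\mathbf b)$, which cancels the first term of (9). ∎

### Proof of Theorem 6

Fairness and the absence of a deficit are Theorems 2 and 4. For every $\boldsymbol\gamma$ and every $\mathbf b\le\mathbf v$, Lemmas 1 and 2(1) give
$$G(\mathbf b,\mathbf v)\ge\Phi(\mathbf v)/k\ge\mathrm{OPT}(\mathbf v)/k. \tag{10}$$

In a conservative BCCE, apply (1) with $b'=v$ and sum over types and bidders. This yields
$$\mathbb E[SW]\ge\mathbb E[G]. \tag{11}$$
Together, (10) and (11) prove the welfare bound. Since $\mathrm{OPT}\ge SW^{\mathrm G}$, we get $\mathrm{PoC}\ge1/k$. Theorem 5 gives equality and optimality.

For the last claim, sum (10) over the $T$ auctions. The total gain of bidder $i$ from always bidding her value is at most $\mathrm{Reg}_i$. ∎

### Proof of Theorem 7

Fairness is Theorem 1. For fixed $\delta$, the mechanism maximizes $\sum_ib_ix_i$ over a set of outcomes that does not depend on the bids. Its payment is
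$$p_i=\mathrm{ALG}(0,\mathbf b_{-i})-\sum_{i'\ne i}b_{i'}x_{i'}(\mathbf b).$$
This is the VCG payment for that set of outcomes, so it is nonnegative and the mechanism is truthful.

Split an optimal matching according to the group $w$ of the bidder and the class $R_u$ of the slot. Each part has value at most $V_w(R_u,\mathbf v)$. Hence
$$\mathbb E_\delta[\mathrm{ALG}(\mathbf v)]=\frac1k\sum_w\sum_uV_w(R_u,\mathbf v)\ge\frac1k\,\mathrm{OPT}(\mathbf v).$$
Apply Lemma 2(1) for each $\delta$, take expectations, and use (11). This proves the welfare bound, and Theorem 5 gives $\mathrm{PoC}=1/k$. ∎

### Proof of Theorem 8

Fairness and the absence of a deficit are Theorems 2 and 4. Inequality (11) holds in every BCCE, because bidding one's value is always available. By Lemma 2(2) with $P=\Phi/k$ and by Lemma 1,
$$\mathbb E[SW]\ge\mathbb E[G]\ge\frac{1-1/e}{k}\,\mathbb E[\Phi(\mathbf v)]\ge\frac{1-1/e}{k}\,\mathbb E[\mathrm{OPT}(\mathbf v)].\qquad∎$$
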